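# Model-free oracle estimation of heavy error tails in causal time series with fading memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference about the tail of the errors of a time series usually starts by fitting a model and extracting residuals. We show that this step can be dispensed with. The errors are i.i.d. with a second-order Pareto tail, and have a bounded density if the scale varies. The location and scale are unknown predictable processes obeying a growth condition. We estimate the extreme value index at the i.i.d. minimax rate when the scale is bounded, and within a factor $n^{o(1)}$ of that rate otherwise. In location models we construct residuals whose Hill and Weissman estimators are asymptotically equivalent to those of the unobserved errors, whenever the number of order statistics is of smaller order than the rate-optimal one. This restriction cannot be removed in general. The results cover causal linear processes whose coefficients decay at any power rate in the range where the series converges, including long memory, noninvertible and infinite-variance vector models.

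**MSC 2020 subject classifications:** 62G32, 62G20, 62M10

**Keywords:** Extreme value estimation, heavy tails, long memory, minimax rates, residuals

## 1 Introduction

**Background** Let $Y_t=m_t+\sigma_t\varepsilon_t$, where $m_t$ and $\sigma_t$ are determined by the past and the $\varepsilon_t$ are i.i.d. with extreme value index $\gamma>0$. The risk that remains once the past is known is governed by the tail of $\varepsilon_t$. Two routes to this tail have been followed.

The first applies extreme value estimators to the $Y_t$ themselves (Hsing, 1991; Drees, 2000). It needs no model, but clusters of extremes inflate the variance, and convolution creates new bias terms (Barbe and McCormick, 2009). Under long memory, rates and limits depend on the memory parameter (Scheffel et al., 2025, 2026). In GARCH and vector models, $Y_t$ need not even have index $\gamma$.

The second route estimates $m_t$ and $\sigma_t$ and works with residuals (Resnick and Stărică, 1997; McNeil and Frey, 2000; Ling and Peng, 2004; Hill, 2015; Girard et al., 2021). Its aim is to match the *oracle* who observes the errors. Oesting and Stupfler (2025) prove that it does so when few residuals are far from the errors. Their time series examples are correctly specified, causal and invertible ARIMA models, and VARMA models that also have finite variance. This route depends on the model being right, a weakness stressed by Drees (2008). One may therefore ask whether the oracle can be matched when the errors cannot be estimated accurately.

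**Contribution of the paper** We show that it can. Assume that $\mathbb P(\varepsilon_t>x)=cx^{-1/\gamma}(1+O(x^{-\beta/\gamma}))$, and that $\varepsilon_t$ has a bounded density if the scale varies. Our condition on the dynamics is, roughly, that $Y_t$ has a moment of some positive order and that $m_t$ and $\sigma_t$ are very large only in the wake of earlier large values. Stationarity, mixing, invertibility and a parametric form are not required. We obtain two main results.

1. If the scale is bounded, an explicit estimator of $\gamma$ attains the rate $n^{-\beta/(2\beta+1)}$, which is optimal for i.i.d. data. A version without tuning parameters attains the optimal adaptive rate. For unbounded scales, as in GARCH models, the loss is at most $n^{o(1)}$.

2. In location models, we construct residuals whose tail empirical process is asymptotically equivalent to that of the errors, for any number $k\to\infty$ of order statistics with $k=o(n^{2\beta/(2\beta+1)})$. This is the range in which the oracle's bias is negligible over the class, so the usual Gaussian confidence intervals apply unchanged.

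Both results hold for causal linear processes with coefficients $O(j^{-a})$, where $a>\max(\gamma,1/2)$, provided the left tail is not heavier than the right tail and the errors are centered if $a\le1$. To our knowledge, the i.i.d. rate was not known to be attainable for such unknown filters.

The construction has two steps. We first discard the dates that follow large observations. This is a multiscale form of runs declustering (Smith and Weissman, 1994). The key result is that location and scale are then of size $n^{o(1)}$ at *every* remaining date, although we have no estimate of either. Their effect on the logarithm of the tail is thus a power series in $1/x$, which we remove by extrapolation, in the spirit of the generalized jackknife (Gomes et al., 2000). That a varying scale alone need not affect the Hill estimator is known from Kulik and Soulier (2011) and Einmahl et al. (2016).

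Our results are asymptotic, and the constants in the construction were chosen to simplify the proofs. Noncausal filters are not covered.

Section 2 sets out the model, Section 3 contains the main results, and Section 4 gives applications. All proofs are in Appendix A.

## 2 Model setting and assumptions

We observe $\mathbf Y_1,\dots,\mathbf Y_n\in\mathbb R^d$, adapted to a filtration $(\mathcal G_t)_{t\ge 0}$, with
$$Y_{t,j}=m_{t,j}+\sigma_{t,j}\varepsilon_{t,j},\qquad 1\le j\le d.$$
The vectors $\mathbf m_t$ and $\boldsymbol\sigma_t$ are $\mathcal G_{t-1}$-measurable. The $\boldsymbol\varepsilon_t$ are identically distributed, and $\boldsymbol\varepsilon_t$ is independent of $\mathcal G_{t-1}$. The components of $\boldsymbol\varepsilon_t$ may be dependent, and the filtration may contain unobserved information. Fix $B>1$. For each $j$, we assume that either $\sigma_{t,j}\equiv1$, or $\sigma_{t,j}\ge1/B$ and $\varepsilon_{t,j}$ has a density bounded by $B$.

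We write $Y_t,m_t,\sigma_t,\varepsilon_t$ for the component of interest, $\overline F$ and $q$ for the survival and quantile functions of $\varepsilon_t$, and $\|\cdot\|$ for the maximum norm. The *scale is bounded* if $\sigma_t\le B$ for all $t$, and we have a *location model* if $\sigma_t\equiv1$.

The first condition defines the usual second-order Pareto class.

$\mathcal T(\beta)$ There are $\alpha=1/\gamma$ and $c$ in $[1/B,B]$ such that $|x^\alpha\overline F(x)-c|\le Bx^{-\alpha\beta}$ for all $x\ge1$.

The second condition concerns the dynamics. Call a random sequence *subpolynomial* if it is $O_{\mathbb P}(n^\delta)$ for every $\delta>0$.

$\mathcal E(r)$ One has $\mathbb E\|\mathbf Y_t\|^r\le B$ and $\mathbb E\|\boldsymbol\varepsilon_t\|^r\le B$ for all $t$, and
$$\zeta_n=1+\max_{1\le t\le n}\frac{\|\mathbf m_t\|+\|\boldsymbol\sigma_t\|}{1+\max_{1\le s<t}(t-s)^{-1/r}(\|\mathbf Y_s\|+\|\mathbf m_s\|)}$$
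is subpolynomial. An empty maximum is $0$.

Unlike the high-level condition of Oesting and Stupfler (2025), this one involves no estimator. The exponent $r$ need not be known.

Everything except $d$, $B$, $\beta>0$ and $r>0$ may depend on $n$. Our results are therefore uniform over any class on which the conditions hold uniformly. Estimators are given an arbitrary value where their definition fails.

## 3 Main results

### 3.1 Location and scale at calm dates

**Definition 3.1** (Calm dates). Let $A_s=1+\|\mathbf Y_s\|$ and $R_s=\#\{s'\le s:A_{s'}\ge A_s/2\}$. A date $t\le n$ is *calm* if
$$(t-s)R_s>n/(\log n)^4\quad\text{for all }1\le s<t.$$
The set of calm dates is denoted by $\mathcal C$.

Thus an observation whose approximate rank so far is $R$ excludes the next $n/(R\log^4n)$ dates. Whether $t$ is calm is known at time $t-1$.

**Theorem 3.1** (Screening). *Under $\mathcal E(r)$, one has $n-|\mathcal C|=O_{\mathbb P}(n/\log^2n)$, and $\max_{t\in\mathcal C}(\|\mathbf m_t\|+\|\boldsymbol\sigma_t\|)$ is subpolynomial.*

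**Remark 3.1** (Why invertibility is not needed). In a noninvertible model, $\mathbf m_t$ can be large while all past observations are small. For this to happen, the errors must cancel the location at each step of its growth. Each cancellation has polynomially small probability, so with high probability there are only boundedly many such steps before any calm date.

### 3.2 Extreme value index estimation at the i.i.d. rate

Let $N(x)=\#\{t\in\mathcal C:Y_t>x\}$. For a threshold $v\ge2$, put $J=J(v)=\lceil\log n/\log v\rceil$. Define $\widehat\alpha(v),\widehat a_0,\dots,\widehat a_{J-1}$ by the $J+1$ linear equations
$$\log N(v/i)=\widehat\alpha(v)\log i+\sum_{l=0}^{J-1}\widehat a_l\,i^l,\qquad 1\le i\le J+1.\tag{1}$$
Taking differences of order $J$ gives
$$\widehat\alpha(v)=\frac1{D_J}\sum_{i=0}^J(-1)^i\binom Ji\log N\Big(\frac v{i+1}\Big),\qquad D_J=\sum_{i=0}^J(-1)^i\binom Ji\log(i+1).$$
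Here $D_J\neq0$ because the $J$th derivative of the logarithm has no zero, so (1) has a unique solution. For $J=1$ this is a ratio-of-counts estimator, as in Carpentier and Kim (2015).

We consider two choices of threshold. Given an integer $K$, let $v_K$ be the largest power of two with $N(v_K)\ge K$.

The second choice uses the method of Lepski (1991). Let $\ell_n=\log\log n$, and let $\mathcal V$ be the set of powers of two $v\ge2$ with $N(v)\ge\log n$. For $v\in\mathcal V$, let $I(v)$ be the closed interval with center $\widehat\alpha(v)$ and radius
$$\tau(v)=6\,\frac{2^{J(v)}}{|D_{J(v)}|}\sqrt{\frac{\ell_n}{N(v)}}.$$
Take the smallest $v\in\mathcal V$ for which $\bigcap_{v'\in\mathcal V,\,v'\ge v}I(v')$ is nonempty, and let $\widehat\alpha_{\rm ad}$ be the midpoint of that intersection.

**Theorem 3.2** (Oracle rates). *Assume $\mathcal T(\beta)$ and $\mathcal E(r)$.*

*(i) If the scale is bounded, $K\to\infty$ and $K=O(n^{2\beta/(2\beta+1)})$, then*
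$$1/\widehat\alpha(v_K)-\gamma=O_{\mathbb P}(K^{-1/2}).$$

*(ii) If the scale is bounded, then $1/\widehat\alpha_{\rm ad}-\gamma=O_{\mathbb P}\big((\ell_n/n)^{\beta/(2\beta+1)}\big)$.*

*(iii) In all cases, $1/\widehat\alpha_{\rm ad}-\gamma=O_{\mathbb P}(n^{-\beta/(2\beta+1)+\delta})$ for every $\delta>0$.*

**Remark 3.2** (Optimality). Our model contains i.i.d. data. For such data, no estimator converges faster than $n^{-\beta/(2\beta+1)}$ uniformly over the second-order Pareto class (Hall and Welsh, 1984), and the factor involving $\ell_n$ is unavoidable when $\beta$ is unknown (Carpentier and Kim, 2015). Hence (i), with $K\asymp n^{2\beta/(2\beta+1)}$, and (ii) are optimal.

### 3.3 Model-free residuals and their Hill and Weissman estimators

Solve (1) at $v=v_K$, and define
$$\varphi(x)=x\exp\Big\{\frac1{\widehat\alpha(v)}\Big(\log\frac n{|\mathcal C|}-\sum_{l=1}^{J-1}\widehat a_l\,(v/x)^l\Big)\Big\},\qquad x\ge v.$$
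The residuals are $\widehat\varepsilon_t=\varphi(Y_t)$ if $t\in\mathcal C$ and $Y_t>v$, and $\widehat\varepsilon_t=0$ otherwise. Their Hill and Weissman estimators are
$$\widehat\gamma_n(k)=\frac1k\sum_{i=1}^k\log\frac{\widehat\varepsilon_{n-i+1:n}}{\widehat\varepsilon_{n-k:n}},\qquad \widehat q^{\,*}_n(1-p)=\Big(\frac k{np}\Big)^{\widehat\gamma_n(k)}\widehat\varepsilon_{n-k:n}.$$
Let $\widehat N(y)=\#\{t:\widehat\varepsilon_t>y\}$. Write $\widetilde N$ and $\widetilde\gamma_n(k)$ for the oracle versions computed from $\varepsilon_1,\dots,\varepsilon_n$.

**Theorem 3.3** (Oracle equivalence). *Assume $\mathcal T(\beta)$ and $\mathcal E(r)$. Let $k\to\infty$, $k=o(K)$ and $K=O(n^{2\beta/(2\beta+1)})$.*

*(i) If the scale is bounded and $n^{-1}\sum_{t\le n}\sigma_t^\alpha=w_n+o_{\mathbb P}(1/\log n)$ for some nonrandom $w_n$, then*
$$\sqrt k\,(\widehat\gamma_n(k)/\gamma-1)\xrightarrow{d}\mathcal N(0,1).$$

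*(ii) In a location model, (i) applies. Moreover, with $u=(cn/k)^\gamma$, for all $z_0>0$ and $\theta\in(0,1/2)$,*
$$\sup_{z\ge z_0}z^{\theta/\gamma}\,\frac{|\widehat N(uz)-\widetilde N(uz)|}{\sqrt k}\xrightarrow{\mathbb P}0,$$
*and*
$$\sqrt k\,(\widehat\gamma_n(k)-\widetilde\gamma_n(k))\xrightarrow{\mathbb P}0,\qquad \sqrt k\,\Big(\frac{\widehat\varepsilon_{n-k:n}}{\varepsilon_{n-k:n}}-1\Big)\xrightarrow{\mathbb P}0.$$

A single large residual may have a relative error much greater than $k^{-1/2}$. The equivalence holds because $\varphi$ corrects the aggregate effect of these errors on the tail.

**Corollary 3.1** (Extreme quantiles). *Work under the conditions of Theorem 3.3(ii). Let $d_n=\log(k/(np_n))\to\infty$ with $d_n/\sqrt k\to0$. Then*
$$\frac{\sqrt k}{\gamma d_n}\Big(\frac{\widehat q^{\,*}_n(1-p_n)}{q(1-p_n)}-1\Big)\xrightarrow{d}\mathcal N(0,1).$$
*If the model extends to time $n+1$ with $m_{n+1}=O_{\mathbb P}(1)$, and $\sqrt k\,p_n^\gamma/d_n\to0$, then $q(1-p_n)$ may be replaced by the dynamic quantile $q_{Y_{n+1}}(1-p_n\mid\mathcal G_n)$.*

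When $k$ has the rate-optimal order, the oracle's rate is attainable by Theorem 3.2, but equivalence can be impossible.

**Proposition 3.1** (The range of $k$ cannot be enlarged). *Fix $\beta\ge\gamma>0$ and let $k=\lceil n^{2\beta/(2\beta+1)}\rceil$. There are two sequences of location models, satisfying $\mathcal T(\beta)$ and $\mathcal E(r)$ for some $r$ and $B$, such that no estimator equals $\widetilde\gamma_n(k)+o_{\mathbb P}(k^{-1/2})$ under both.*

### 3.4 Checking condition $\mathcal E(r)$

In the next two results the processes are also defined at times $t\le0$, and $B$ may have to be increased in the conclusion.

**Proposition 3.2** (Linear filters). *Let $\mathbf Y_t=\boldsymbol\varepsilon_t+\sum_{j\ge1}\Psi_{t,j}\boldsymbol\varepsilon_{t-j}$, where the $\boldsymbol\varepsilon_t$ are i.i.d. with $\mathbb E\|\boldsymbol\varepsilon_t\|^r\le B$. Suppose that the matrices $\Psi_{t,j}$ are nonrandom and $\|\Psi_{t,j}\|\le Bj^{-a}$ for a fixed $a>\max(1/r,1/2)$. If $a\le1$, suppose also that $\mathbb E\boldsymbol\varepsilon_t=0$. Then $\mathcal E(r)$ holds.*

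**Proposition 3.3** (Nonlinear dynamics). *Suppose that $\mathbb E(\|\mathbf Y_t\|^r+\|\mathbf m_t\|^r+\|\boldsymbol\varepsilon_t\|^r)\le B$ for all $t\le n$. Suppose also that*
$$\|\mathbf m_t\|+\|\boldsymbol\sigma_t\|\le U_t\Big(1+\sum_{j\ge1}j^{-a}(\|\mathbf Y_{t-j}\|+\|\mathbf m_{t-j}\|)\Big)$$
*for a fixed $a>1+1/r$, with $\max_{1\le t\le n}U_t$ subpolynomial. Then $\mathcal E(r)$ holds.*

**Remark 3.3** (Summability cannot replace decay). If $Y_t=\varepsilon_t-\varepsilon_{t-n}$, then $(\varepsilon_t)$ and $(-\varepsilon_t)$ give the same law to $Y_1,\dots,Y_n$, although their right tails may have different indices. A bound on $\sum_j\|\Psi_{t,j}\|^b$, for any $b>0$, is therefore not enough even for uniform consistency.

## 4 Applications to time series, noisy data and regression

### 4.1 Linear time series

Proposition 3.2, with $r\in(1/a,1/\overline\gamma)$, gives the following.

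**Corollary 4.1** (Unknown causal filter). *Let $\mathbf Y_t=\boldsymbol\varepsilon_t+\sum_{j\ge1}\Psi_j\boldsymbol\varepsilon_{t-j}$, with i.i.d. errors satisfying $\mathbb P(\|\boldsymbol\varepsilon_t\|>x)=O(x^{-1/\overline\gamma})$. Assume that $\|\Psi_j\|=O(j^{-a})$ for some $a>\max(\overline\gamma,1/2)$, and that the errors are centered if $a\le1$. Then Theorems 3.2 and 3.3 and Corollary 3.1 apply to each component whose error satisfies $\mathcal T(\beta)$.*

For $d=1$ and $\overline\gamma=\gamma$, the range of $a$ is maximal, since $\sum_jj^{-a}\varepsilon_{t-j}$ diverges when $a\le\max(\gamma,1/2)$.

The corollary covers fractionally integrated processes and causal VARMA processes of unknown orders. The moving average roots are unrestricted and the variance may be infinite. In particular, overdifferencing an ARIMA series does no harm. The index of each error is recovered even when a heavier-tailed error dominates every observed component. Since Theorem 3.3(ii) is an equivalence in probability, joint limits of the oracle estimators across components carry over, such as those of Oesting and Stupfler (2025, Theorem 3.2) with zero asymptotic bias.

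### 4.2 Noisy data and regression

Let $Y_t=W_t+\varepsilon_t$, where the noise sequence is independent of the errors and $\max_{t\le n}|W_t|$ is subpolynomial. If $W_t$ and $\varepsilon_t$ have bounded moments of order $r$, then $\mathcal E(r)$ holds.

For example, take Gaussian noise and Fréchet errors with $\gamma=0.2$, so that $\beta=1$. Theorem 3.3 allows any $k=o(n^{2/3})$. Corollary 4.1 of Oesting and Stupfler (2025) requires $k=o(n^{2/7})$, although it allows the noise to depend on the errors.

Next let $Y_t=m(\mathbf X_t)+\sigma(\mathbf X_t)\varepsilon_t$, with i.i.d. covariates independent of the errors. Suppose that $\sigma\ge1/B$, that $|m(\mathbf x)|+\sigma(\mathbf x)\le B(1+\|\mathbf x\|)$, that $\|\mathbf X_t\|$ and $\varepsilon_t$ have bounded moments of order $r$, and that $\varepsilon_t$ has a bounded density. Append $\|\mathbf X_{t+1}\|$ to $Y_t$ as a second component with location $0$ and scale $1$. Then $\mathcal E(r)$ holds, so Theorem 3.2 applies under $\mathcal T(\beta)$ with no smoothness assumption on $m$ or $\sigma$.

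### 4.3 ARMA–GARCH time series

A strictly stationary GARCH process with errors having a moment of some positive order has such a moment itself. It also has an ARCH($\infty$) representation with geometrically decaying coefficients (Berkes et al., 2003). A causal ARMA process driven by it therefore satisfies Proposition 3.3 with constant $U_t$. If the errors have a bounded density and satisfy $\mathcal T(\beta)$, Theorem 3.2(iii) applies.

## Appendix A: Proofs

The letter $C$ denotes constants not depending on $n$, and "w.h.p." means with probability tending to one. We use the inequality of Freedman (1975) in the following form. If a martingale starts at $0$, has increments bounded by $b$, terminal value $M$ and predictable variation $V$, then for $s,L>0$,
$$\mathbb P\big(|M|>\sqrt{2sL}+bL,\ V\le s\big)\le2e^{-L}.\tag{2}$$

### A.1 Proof of Theorem 3.1

The $i$th of the $A_s$ to fall in a given interval $[2^l,2^{l+1})$ has $R_s\ge i$. W.h.p. $\max_sA_s\le n^{2/r}$, so only $O(\log n)$ such intervals are visited, and $\sum_s1/R_s=O_{\mathbb P}(\log^2n)$. Date $s$ excludes at most $n/(R_s\log^4n)$ dates. This proves the first claim.

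By the definition of $R_s$, we have $R_s(A_s/2)^r\le\sum_{s'\le n}A_{s'}^r=O_{\mathbb P}(n)$. Fix $\delta>0$ and write $w_{s,t}=(t-s+1)^{1/r}$. It follows that w.h.p.
$$\|\mathbf Y_s\|\le n^\delta w_{s,t}\quad\text{for all }t\in\mathcal C\text{ and }s<t.\tag{3}$$

Fix any $t\le n$. Call $s<t$ *critical* if $\|\mathbf m_s\|>n^{2\delta}w_{s,t}$, which is an event of $\mathcal G_{s-1}$. Call a critical date *masked* if $\|\mathbf Y_s\|\le n^\delta w_{s,t}$. At a critical date, let $j$ be the first index with $|m_{s,j}|=\|\mathbf m_s\|$. There are two cases, for large $n$.

- If $\sigma_{s,j}\le n^{3\delta/2}w_{s,t}$, masking requires $|\varepsilon_{s,j}|\ge n^{\delta/2}/2$.
- Otherwise $\sigma_{s,j}>1$, so $\varepsilon_{s,j}$ has a bounded density. Masking then confines it to a $\mathcal G_{s-1}$-measurable interval of length at most $2n^{-\delta/2}$.

In both cases, masking has conditional probability at most $Cn^{-\delta\min(r,1)/2}$. Condition successively at the critical dates. For a large enough constant $L$, the probability that there are at least $L$ of them and that the first $L$ are all masked is $O(n^{-2})$. Take a union bound over $t$ and use (3). W.h.p., every calm $t$ has fewer than $L$ critical dates.

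Work on this event and on (3), and fix $t\in\mathcal C$. For $0\le s<t$ put
$$z_s=\max\Big(n^{2\delta},\ \max_{1\le s'\le s}\|\mathbf m_{s'}\|/w_{s',t}\Big).$$
For $s'<s\le t$ we have $w_{s',t}\le(2(s-s'))^{1/r}w_{s,t}$. The definition of $\zeta_n$ and (3) therefore give
$$\frac{\|\mathbf m_s\|+\|\boldsymbol\sigma_s\|}{w_{s,t}}\le\zeta_n\big(1+2^{1/r}(n^\delta+z_{s-1})\big)\le C\zeta_nz_{s-1},\qquad s\le t.$$
Thus $z_s$ increases only at critical dates, each time by a factor of at most $C\zeta_n$. Taking $s=t$ yields $\|\mathbf m_t\|+\|\boldsymbol\sigma_t\|\le(C\zeta_n)^Ln^{2\delta}$. This bound does not depend on $t$ and is $O_{\mathbb P}(n^{3\delta})$. ∎

### A.2 An expansion of the compensator

By Theorem 3.1 and a diagonal argument, there is a nonrandom $b_n=n^{o(1)}$, $b_n\ge1$, such that the event
$$\Omega_n=\Big\{|\mathcal C|\ge n/2,\ \max_{t\in\mathcal C}(|m_t|+\sigma_t)\le b_n\Big\}$$
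holds w.h.p. Put $\overline\sigma=B$ if the scale is bounded, and $\overline\sigma=b_n$ otherwise. Define
$$\Lambda(x)=\sum_{t\in\mathcal C}\overline F\Big(\frac{x-m_t}{\sigma_t}\Big),\qquad M(x)=N(x)-\Lambda(x),\qquad W=\sum_{t\in\mathcal C}\sigma_t^\alpha.$$
Since $\{t\in\mathcal C\}\in\mathcal G_{t-1}$, for nonrandom $x$ the variable $M(x)$ is the terminal value of a martingale. Its increments are bounded by $1$ and its predictable variation is at most $\Lambda(x)$.

**Lemma A.1.** *Fix $c_0>0$. On $\Omega_n$, for large $n$, uniformly in $v\ge n^{c_0}$ and $0<z\le J(v)+1$,*
$$\log\Lambda(v/z)=\log(cWv^{-\alpha})+\alpha\log z+\sum_{l=1}^{J(v)-1}a_lz^l+O\big((\overline\sigma/v)^{\alpha\beta}+n^{-1/2}\big),$$
*where the random coefficients $a_l=a_l(v)$ are $O(n^{-c_0/2})$ and do not depend on $z$.*

*Proof.* Note that $J=J(v)\le1+1/c_0$. With $x=v/z$, condition $\mathcal T(\beta)$ gives
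$$\Lambda(x)=cWx^{-\alpha}e^{h(1/x)}\big(1+O((\overline\sigma/v)^{\alpha\beta})\big),\qquad h(s)=\log\Big(\frac1W\sum_{t\in\mathcal C}\sigma_t^\alpha(1-m_ts)^{-\alpha}\Big).$$
For a small constant $c_1$ and complex $|s|\le c_1/b_n$, the argument of the logarithm is within $1/2$ of $1$. On this disk $h$ is analytic and bounded by $1$, and $h(0)=0$. Its Taylor coefficients therefore satisfy $|h_l|\le(b_n/c_1)^l$. Set $a_l=h_lv^{-l}$. Since $v^J\ge n$, the terms with $l\ge J$ sum to $O(b_n^J/n)=O(n^{-1/2})$. ∎

### A.3 Proof of Theorem 3.2

(i) On $\Omega_n$ we have $W\asymp n$, so $\Lambda(x)\asymp nx^{-\alpha}$ for $x\ge n^{c_0}$. Take $c_0=1/(2B(2\beta+1))$. By (2), $M(x)=O_{\mathbb P}(\sqrt K)$ at any nonrandom $x\asymp(n/K)^\gamma$.

Since $N$ is monotone, w.h.p. $v_K$ lies in a nonrandom set of boundedly many powers of two, all of order $(n/K)^\gamma$. For these $v$ and $i\le J(v)+1$,
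$$\log N(v/i)=\log\Lambda(v/i)+O_{\mathbb P}(K^{-1/2}).$$
The remainder in Lemma A.1 is $O((K/n)^\beta+n^{-1/2})=O(K^{-1/2})$. The matrix of the system (1) is invertible and depends only on the bounded integer $J$. Hence, at $v=v_K$,
$$|\widehat\alpha(v)-\alpha|+\sum_{l=1}^{J-1}|\widehat a_l-a_l|=O_{\mathbb P}(K^{-1/2}).\tag{4}$$

(ii) and (iii) Apply (2) to $M(v/i)$ with $L=4\ell_n$, for all powers of two $2\le v\le n^{2/r}$, all $i\le J(v)+1$, and all powers of two $1\le s\le2n$. There are $O(\log^3n)$ such triples. So w.h.p., at all these points $x=v/i$,
$$|M(x)|\le4\sqrt{\ell_n\max(\Lambda(x),1)}+4\ell_n.$$
For large $n$, this implies
$$|\log N(x)-\log\Lambda(x)|\le5\sqrt{\ell_n/N(x)}\quad\text{whenever }\max(N(x),\Lambda(x))\ge\log n.\tag{5}$$
Also, w.h.p. all elements of $\mathcal V$ are at most $n^{2/r}$. Work on these events and on $\Omega_n$.

Let $v^*$ be the smallest power of two above $H\overline\sigma(n/\ell_n)^{\gamma/(2\beta+1)}$, for a large constant $H$. Since $r<\alpha$, we have $v^*\le n^{2/r}$ for large $n$. For $v\in\mathcal V$ with $v\ge v^*$, we have $N(v)\le2\Lambda(v)\le Cn(\overline\sigma/v)^\alpha$. Therefore
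$$\big((\overline\sigma/v)^{\alpha\beta}+n^{-1/2}\big)\sqrt{N(v)/\ell_n}\le CH^{-\alpha(\beta+1/2)}+\ell_n^{-1/2},$$
with $C$ independent of $H$. For large $H$ and $n$, the remainder in Lemma A.1 is thus at most $\sqrt{\ell_n/N(v)}$. Together with (5) and the formula for $\widehat\alpha(v)$, this gives $\alpha\in I(v)$ for all such $v$.

Moreover $N(v^*)\ge\Lambda(v^*)/2\ge n(v^*)^{-\alpha}/C$, so $v^*\in\mathcal V$. The selected threshold is then at most $v^*$, and $\widehat\alpha_{\rm ad}\in I(v^*)$. We conclude that
$$|\widehat\alpha_{\rm ad}-\alpha|\le2\tau(v^*)\le C\,\overline\sigma^{\,\alpha/2}(\ell_n/n)^{\beta/(2\beta+1)}.$$
Taking $\overline\sigma=B$ proves (ii), and taking $\overline\sigma=b_n$ proves (iii). ∎

### A.4 Proofs of Theorem 3.3 and Corollary 3.1

We treat both parts together, with $w_n=1$ in a location model. Let $\lambda(y)=cw_nny^{-\alpha}$ and define $u$ by $\lambda(u)=k$. Write $v=v_K$, and note that $u/v\to\infty$ in probability. We may assume $z_0\le1/2$. Put
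$$N^\circ(y)=\sum_{t\le n}\mathbb 1\{\sigma_t\varepsilon_t>y\},\qquad\Lambda^\circ(y)=\sum_{t\le n}\overline F(y/\sigma_t),\qquad M^\circ=N^\circ-\Lambda^\circ.$$
Let $\vartheta=W/(w_n|\mathcal C|)$, which equals $1$ in a location model. By Theorem 3.1 and the assumption on the scale, there is a nonrandom $\omega\ge K^{-1/2}+\log^{-2}n$ with $\omega\log k\to0$ and $\vartheta-1=O_{\mathbb P}(\omega)$.

*Step 1: the compensator.* By Lemma A.1 and (4), uniformly in $x\ge v$,
$$\Lambda(x)=\vartheta\lambda(\varphi(x))\big(1+O_{\mathbb P}(K^{-1/2})\big),\qquad \frac{\varphi(x)}x=1+O_{\mathbb P}(\omega),\qquad\frac{x\varphi'(x)}{\varphi(x)}=1+O_{\mathbb P}(\omega).\tag{6}$$
In particular, w.h.p. $\varphi$ is increasing and $\widehat N(y)=N(\varphi^{-1}(y))$ for all $y\ge z_0u$.

*Step 2: the martingale parts.* We use a bracketing argument, as is customary for residual empirical processes (Koul and Ossiander, 1994). Write $\overline\lambda=\max(\lambda(x),\lambda(y))$. We claim that, uniformly in $x,y\ge z_0u/2$,
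$$|M(x)-M^\circ(y)|+|M^\circ(x)-M^\circ(y)|=O_{\mathbb P}\Big(\sqrt{(|\lambda(x)-\lambda(y)|+\omega\overline\lambda)\log k}+\log k+\frac{\overline\lambda}{\sqrt K}\Big).\tag{7}$$
For fixed $x$ and $y$, both differences are martingale sums with increments bounded by $2$. The predictable variation of the first is at most
$$\sum_{t\in\mathcal C}\Big|\overline F\Big(\frac{x-m_t}{\sigma_t}\Big)-\overline F\Big(\frac y{\sigma_t}\Big)\Big|+\sum_{t\notin\mathcal C}\overline F\Big(\frac y{\sigma_t}\Big).$$
By $\mathcal T(\beta)$ and Theorem 3.1, this is $O_{\mathbb P}(|\lambda(x)-\lambda(y)|+\omega\overline\lambda)$, uniformly in $x$ and $y$. The same bound holds for the second difference.

Let $g_i$ satisfy $\lambda(g_i)=i$ for $0\le i\le\lceil\lambda(z_0u/2)\rceil$, with $g_0=\infty$. Applying (2) with $L=3\log k$ to the $O(k^2)$ pairs of grid points proves (7) on the grid.

By (6), w.h.p. the map $\lambda(x)\mapsto\lambda(\varphi(x))$ is $2$-Lipschitz. Hence $\Lambda$ varies by $O_{\mathbb P}(1+i/\sqrt K)$ on $[g_{i+1},g_i]$, uniformly in $i$. So does $\Lambda^\circ$, by $\mathcal T(\beta)$. As the counts are monotone, on this interval
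$$M(g_i)-O_{\mathbb P}(1+i/\sqrt K)\le M(x)\le M(g_{i+1})+O_{\mathbb P}(1+i/\sqrt K),$$
and likewise for $M^\circ$. This proves (7).

*Step 3: the tail process.* We claim that, uniformly in $y\ge z_0u$,
$$\widehat N(y)=\vartheta\lambda(y)+M^\circ(y)+o_{\mathbb P}\big(k^{1/2-\theta}\lambda(y)^\theta\big).\tag{8}$$
By (6) and (7) at $x=\varphi^{-1}(y)$, the remainder is
$$O_{\mathbb P}\big(\sqrt{\omega\lambda(y)\log k}+\log k+\lambda(y)/\sqrt K\big).$$
Since $\lambda(y)\le Ck$, $\omega\log k\to0$ and $k/K\to0$, this has the required order when $\lambda(y)\ge1/\log k$.

Now let $\lambda(y_1)=1/\log k$. Stopping the compensator before it exceeds $s$ shows that $\mathbb P(N(x)\ge1,\Lambda(x)\le s)\le s$, and likewise for $N^\circ$. Hence $N(y_1/2)=N^\circ(y_1)=0$ w.h.p. For $y\ge y_1$ the remainder in (8) is then $O_{\mathbb P}(\lambda(y))$, which again has the required order.

In a location model, $\mathcal T(\beta)$ gives $\widetilde N(y)=\lambda(y)+M^\circ(y)+O(\lambda(y)/\sqrt K)$. So $\widetilde N$ also satisfies (8), which proves the first assertion of (ii).

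*Step 4: the estimators.* Let $\widehat y=\widehat\varepsilon_{n-k:n}$. Choose $\delta_n$ with $\delta_n\log k\to0$ and $(\omega+k^{-1/2})/\delta_n\to0$. By (7) and (8), uniformly in $|y/u-1|\le\delta_n$,
$$\widehat N(y)=\vartheta\lambda(y)+M^\circ(u)+o_{\mathbb P}(\sqrt k).$$
Since $M^\circ(u)=O_{\mathbb P}(\sqrt k)$, w.h.p. $\widehat y$ is interior to this range. The inequalities $\widehat N(\widehat y)\le k<\widehat N(\widehat y-)$ then give
$$\vartheta\lambda(\widehat y)=k-M^\circ(u)+o_{\mathbb P}(\sqrt k).\tag{9}$$
We have $k\widehat\gamma_n(k)=\int_{\widehat y}^\infty\widehat N(y)\,dy/y$. Integrate (8) and use (9). By (7), the integral of $M^\circ(y)/y$ between $\widehat y$ and $u$ is $o_{\mathbb P}(\sqrt k)$. Therefore
$$k(\widehat\gamma_n(k)-\gamma)=\int_u^\infty M^\circ(y)\frac{dy}y-\gamma M^\circ(u)+o_{\mathbb P}(\sqrt k).\tag{10}$$
In a location model, the same argument applied to $\widetilde N$ gives (9) and (10) for $\varepsilon_{n-k:n}$ and $\widetilde\gamma_n(k)$. This proves the remaining equivalences in (ii).

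The leading term of (10) equals $\sum_t(\xi_t-\mathbb E[\xi_t\mid\mathcal G_{t-1}])$, where
$$\xi_t=(\log(\sigma_t\varepsilon_t/u)-\gamma)\,\mathbb 1\{\sigma_t\varepsilon_t>u\}.$$
By $\mathcal T(\beta)$, the conditional variances sum to $\gamma^2k(1+o_{\mathbb P}(1))$, and the conditional fourth moments sum to $O(k)$. The martingale central limit theorem proves (i). ∎

For Corollary 3.1, (9) gives $\widehat y/u=1+O_{\mathbb P}(k^{-1/2})$. Condition $\mathcal T(\beta)$ gives $q(1-p_n)=(c/p_n)^\gamma(1+O(p_n^\beta))$, and $p_n^\beta=o(k^{-1/2})$. Hence
$$\log\frac{\widehat q^{\,*}_n(1-p_n)}{q(1-p_n)}=d_n(\widehat\gamma_n(k)-\gamma)+O_{\mathbb P}(k^{-1/2}),$$
and the first claim follows. The dynamic quantile is $m_{n+1}+q(1-p_n)=q(1-p_n)(1+O_{\mathbb P}(p_n^\gamma))$, which gives the second. ∎

### A.5 Proof of Proposition 3.1

Let $u=(n/k)^\gamma$ and $\mu=u^{1-\alpha\beta}\le1$, so that $\mu/u\sim k^{-1/2}$. Let the $Z_t$ be i.i.d. with $\mathbb P(Z_t>x)=x^{-\alpha}$ for $x\ge1$.

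Under $\mathbb P_0$, put $m_t=0$ and $Y_t=Z_t$. Under $\mathbb P_1$, put $m_t=\mu$ and
$$Y_t=Z_t+\mu\min\{(Z_t/u-1)_+,1\}.$$
Under $\mathbb P_1$ the error $Y_t-\mu$ lies in $[Z_t-\mu,Z_t]$, and equals $Z_t$ when $Z_t\ge2u$. Thus $x^\alpha\overline F(x)=1$ for $x\ge2u$, while for $1\le x\le2u$,
$$|x^\alpha\overline F(x)-1|\le\alpha\mu/x\le\alpha2^{\alpha\beta-1}x^{-\alpha\beta}.$$
Both models therefore satisfy $\mathcal T(\beta)$ and $\mathcal E(\alpha/2)$ for some $B$.

The ratio of the two densities of $Y_t$ is $1$ below $u$ and $1+O(\mu/u)$ above. Their chi-square divergence is $O(u^{-\alpha}/k)=O(1/n)$. The likelihood ratio of the sample is then bounded in $L^2(\mathbb P_0)$, so $\mathbb P_1$ is contiguous to $\mathbb P_0$.

Let $H_0$ and $H_1$ be the Hill estimators computed from $(Y_t)$ and $(Y_t-\mu)$. They are the oracle estimators under $\mathbb P_0$ and $\mathbb P_1$ respectively. Under $\mathbb P_0$,
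$$H_1-H_0\ge\frac\mu k\sum_{i=1}^k\Big(\frac1{Y_{n-k:n}}-\frac1{Y_{n-i+1:n}}\Big)=\frac{1+o_{\mathbb P}(1)}{(\alpha+1)\sqrt k}.$$
An estimator equal to $H_0+o_{\mathbb P}(k^{-1/2})$ under $\mathbb P_0$ is thus w.h.p. at distance at least $1/(2(\alpha+1)\sqrt k)$ from $H_1$. By contiguity, the same is true under $\mathbb P_1$. ∎

### A.6 Proofs of Propositions 3.2 and 3.3

*Proposition 3.2.* The series converges and $\mathbb E\|\mathbf Y_t\|^r$ is bounded. This follows from subadditivity if $r\le1$, and from Minkowski's inequality if $r>1$ and $a>1$. If $a\le1$, then $r>1$ and the errors are centered, so it follows from the von Bahr–Esseen inequality ($r\le2$) or Rosenthal's inequality ($r>2$).

Fix $\delta>0$. Call a lag $j$ *large for $t$* if $\|\boldsymbol\varepsilon_{t-j}\|>n^\delta j^a$. For fixed $t$ these events are independent, and their probabilities sum to $O(n^{-\delta r})$. For a large constant $L$, w.h.p. every $t\in\{1,\dots,n\}$ therefore has fewer than $L$ large lags.

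Also, w.h.p. $\|\boldsymbol\varepsilon_{-i}\|\le n^\delta(i+1)^a$ for all $i\ge0$, and then every large lag satisfies $j<t$. Since $\boldsymbol\varepsilon_s=\mathbf Y_s-\mathbf m_s$ and $a>1/r$, the large lags contribute to $\|\mathbf m_t\|$ at most
$$BL\max_{1\le s<t}(t-s)^{-1/r}(\|\mathbf Y_s\|+\|\mathbf m_s\|).$$

The other lags contribute $\sum_jT_j$, where $T_j=\Psi_{t,j}\boldsymbol\varepsilon_{t-j}\mathbb 1\{\|\boldsymbol\varepsilon_{t-j}\|\le n^\delta j^a\}$. These terms are independent and bounded by $Bn^\delta$. With $r'=\min(r,2)$ we have $ar'>1$, so
$$\sum_j\mathbb E\|T_j\|^2\le Cn^{\delta(2-r')}\sum_jj^{-ar'}\le Cn^{2\delta}.$$
Moreover $\sum_j\|\mathbb ET_j\|\le Cn^\delta$, because $\|\mathbb ET_j\|$ is at most:

- $Cn^\delta j^{-ar}$ if $r\le1$;
- $Cj^{-a}$ if $r>1$ and $a>1$;
- $Cj^{-a}(n^\delta j^a)^{1-r}\le Cj^{-ar}$ if $a\le1$, by centering.

Bernstein's inequality, applied to each coordinate, gives $\mathbb P(\|\sum_jT_j\|>n^{2\delta})\le C\exp(-n^\delta/C)$. A union bound over $t$ yields $\zeta_n=O_{\mathbb P}(n^{2\delta})$. ∎

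*Proposition 3.3.* Since $\sum_jj^{1/r-a}<\infty$, the lags $j<t$ contribute to the sum at most a constant times the denominator in the definition of $\zeta_n$. For every $t\ge1$, the other lags contribute at most $\sum_{i\ge0}(i+1)^{-a}(\|\mathbf Y_{-i}\|+\|\mathbf m_{-i}\|)$. This variable has a bounded moment of order $\min(r,1)$. Hence $\zeta_n\le1+O_{\mathbb P}(1)\max_{1\le t\le n}U_t$. ∎
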